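# A FLATNESS CRITERION FOR THE GLOBAL CONVERGENCE OF THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

The relaxation method of Evtushenko and Zhadan [1] contains a barrier function $\xi$ whose choice is left open. We determine the tame (o-minimally definable) barrier functions for which the method needs no hypothesis on its stationary points. The problems have $C^\infty$ data, a compact feasible set and linearly independent active gradients. If $\xi(z)\le\exp(-z^{-\nu})$ near zero for some $\nu>0$, every interior trajectory has a Kuhn–Tucker limit point, and in the convex case it converges to the solution set. For every other tame barrier function, including all powers $z^p$, $p\ge1$, some trajectory of a strongly convex problem in four variables stays away from the optimum. The positive result extends to an explicit discrete scheme when the equalities are affine. Flat barriers are slow. For inequality constraints, a coupling of the barriers gives the same global guarantee, with an exponential rate on non-degenerate convex problems. The closest earlier results are those of [1–5].

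## 1 THE CONTINUOUS METHOD WITH A FLAT BARRIER

The problem under study is

$$\min_{x\in X}F(x),\qquad X=\{x\in\mathbb E^n:\ g(x)=0,\ h(x)\le0\},\tag{1.1}$$

where $F$, $g=(g^1,\dots,g^e)$ and $h=(h^1,\dots,h^m)$, $m\ge1$, are at least of class $C^2$ on $\mathbb E^n$. We call $s=-h(x)$ the vector of slacks and put $X_0=\{x\in X:s>0\}$. The columns of $g_x$, $h_x$ are the gradients of the constraints, and $D(w)$ is the diagonal matrix with diagonal $w$. Scalar functions act on vectors componentwise. The letter $C$ denotes positive constants.

**Throughout, $X$ is compact and the constraint qualification (CQ) holds:** at each point of $X$ the gradients of the equalities and of the active inequalities are linearly independent. The problem is *convex* if $F$ and $h$ are convex and $g$ is affine.

**Definition 1.** *A barrier function is a continuous function $\xi$ on $[0,\infty)$ which is positive and $C^\infty$ on $(0,\infty)$, with $\xi(0)=0$ and $\int_0^1dz/\xi(z)=\infty$. It is tame if it is definable in an o-minimal expansion of the real field. It is flat, with exponent $\nu>0$, if $\xi(z)\le\exp(-z^{-\nu})$ for all small $z>0$.*

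Any barrier function given by a finite formula in arithmetic operations, exponentials and logarithms is tame.

The method of [1] is the system

$$\dot x=-p,\qquad p=F_x+g_xu+h_xv,\qquad x(0)\in X_0,\tag{1.2}$$

in which the multipliers $u,v$ solve the linear equations

$$g_x^\top p=0,\qquad h_x^\top p+D(\xi(s))v=0.\tag{1.3}$$

By the CQ, the matrix of (1.3) is positive definite on $X$, so $u,v$ are continuous and bounded there. With $q=D^{1/2}(\xi(s))v$ we have

$$\dot g=0,\qquad \dot s=-D(\xi(s))v,\qquad -\dot F=|p|^2+|q|^2.\tag{1.4}$$

The divergence of $\int_0^1dz/\xi$ therefore keeps the trajectory in $X_0$ for all $t\ge0$. A stationary point is one where $p=q=0$. It is a Kuhn–Tucker point only if, in addition, $v\ge0$.

In [1] convergence to a Kuhn–Tucker point is proved when the stationary points are isolated. The authors expected that convex problems need no such restriction, and obtained this for linear constraints. For linear constraints (1.2) is a Hessian Riemannian, or mirror, flow. Such flows minimize convex functions [2]. Their spurious stationary points are studied in [3], and [4] proves convergence for definable objectives and kernels that are finite on the boundary. For the related follow-the-regularized-leader dynamics, a non-convex $C^\infty$ example without Kuhn–Tucker limit points is given in [5]. With curved constraints the metric of (1.2) is generally not Hessian, so the convex theory of [2] does not apply.

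We show that, for tame $\xi$ and $C^\infty$ data, the expectation of [1] is correct exactly when $\xi$ is flat (Theorem 3). Only $\xi$ is assumed tame; the data are not. We know of no earlier barrier function that guarantees a Kuhn–Tucker limit point for every smooth objective, even under linear constraints.

The proof of sufficiency borrows two ideas. One is the splitting of a gradient into radial and spherical parts, from the work on Thom's gradient conjecture [6, 7]. The other is Yomdin's replacement of smooth data by Taylor polynomials on small cubes [8]. We begin with an elementary lemma on a function that must keep descending through one of finitely many strips.

**Lemma 1.** *Let $c$ be a non-increasing function on a bounded interval $I$, let $c_1,\dots,c_J$ be functions on $I$, and let $\beta_1,\dots,\beta_J>0$, $K\ge1$. Assume the following.*

*(i) For each pair $l,j$, the removal of at most $K$ points splits $I$ into intervals on which $c_l,c_j$ are $C^1$ and both $c_l-c_j$ and its derivative are monotone.*

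*(ii) There is a union $B$ of at most $KJ$ intervals, of total length at most $KJ$, such that at almost every point of $I\setminus B$ some index $l$ satisfies*

$$|c-c_l|<\beta_l,\qquad c'-c_l'\le-\beta_l/K.\tag{1.5}$$

*Then $|I|\le CJ^3$, where $C$ depends only on $K$.*

**Proof.** Put $\omega=1/(4KJ)$, and let $B_{lj}$ be the set where

$$|c_l-c_j|\le\beta_l+\beta_j,\qquad |c_l'-c_j'|>\omega(\beta_l+\beta_j).$$

It meets each interval in (i) in an interval of length at most $2/\omega$. Remove from $I$ the set $B$, all the sets $B_{lj}$ and all the points in (i). The removed length is $O(J^3)$, and $O(J^2)$ intervals remain. It suffices to show that a compact interval $I'$ inside one of them has length $O(J)$.

Fix $l$, and let $\psi$ be $(c-c_l)/\beta_l$ truncated to the range $[-1,1]$. On $I'$ it is the sum of a linear function and a non-increasing function. Hence its increment over $I'$ is at most $\int_{I'}\psi'$, and so $\int_{I'}\psi'\ge-2$.

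We have $\psi'=0$ almost everywhere on the set $|\psi|=1$. At almost every point where $|\psi|<1$, take an index $j$ supplied by (ii). Then $|c_l-c_j|\le\beta_l+\beta_j$. Since the point is outside $B_{lj}$,

$$\beta_l\psi'\le-\beta_j/K+\omega(\beta_l+\beta_j)\le\omega\beta_l .$$

On the set $E_l\subset I'$ where (1.5) holds for $l$ itself, $\psi'\le-1/K$. Consequently $|E_l|\le K(2+\omega|I'|)$. The sets $E_l$ cover almost all of $I'$, so $|I'|\le2KJ+|I'|/4$. $\square$

We shall use the following facts about an o-minimal structure [9].

- A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.
- A definable plane set is a finite union of cells. Each cell lies over a point or an open interval, and its vertical sections are points or intervals.
- A point can be chosen definably from each non-empty member of a definable family.

These facts hold with parameters: within one definable family, the numbers of pieces and cells are bounded. By [10], the structure containing $\xi$ can be enlarged, remaining o-minimal, to contain $\exp$ and the primitives of its continuous functions of one variable. We work in this enlargement.

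The next lemma is stated so as to cover the discrete method as well.

**Lemma 2.** *Let $\xi$ be tame and flat with exponent $\nu$, and let $F,g,h\in C^r$ for an integer*

$$r>4n(1+1/\nu)+1.\tag{1.6}$$

*Let $x(t)$, $t\ge0$, be a continuous, piecewise $C^1$ curve in $X_0$, and let $u(t),v(t)$ be bounded. Put $p=F_x+g_xu+h_xv$, $q=D^{1/2}(\xi(s))v$ and $W=-\dot F$. Suppose that, away from the break points,*

$$\dot s=-D(\xi(s))v,\qquad W\ge0,\qquad |p|\le CW^{1/2},\qquad |q|\le W^{1/2}+CW^{3/4}.\tag{1.7}$$

*Then there are times $t_j\to\infty$ with $W(t_j)\to0$ and $\liminf_j\min_iv^i(t_j)\ge0$. Every limit point of $x(t_j)$ is a Kuhn–Tucker point.*

**Proof.** The last assertion follows from (1.7) on passing to a subsequence along which the multipliers converge. Suppose that no such times exist. Then there is $\delta>0$ such that, for all large $t$,

$$W\le\delta\quad\text{implies}\quad\min_iv^i\le-\delta.\tag{1.8}$$

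*Step 1. Polar coordinates.* Fix $\bar s$ greater than every slack on $X$, and put $\zeta(z)=\int_z^{\bar s}\xi^{-1/2}$. With a pair $(s,v)$ we associate

$$y=\zeta(s),\qquad R=\ln|y|,\qquad\theta=y/|y|,\qquad G=|y|\,q,\qquad a=\langle G,\theta\rangle .$$

Along the curve, $\dot y=q$ and $\dot R=e^{-2R}a$.

Put $N=(r-1)/(4n)$, so that $N>1+1/\nu$. We claim that for small $z$

$$\zeta(z)\sqrt{\xi(z)}\ge(\ln\zeta(z))^{-N}.\tag{1.9}$$

Integration over $[z,2z]$ and flatness give $\ln\zeta(z)\ge z^{-\nu}/C$. Thus the function $z(\rho)$ defined by $\ln\zeta(z)=\rho$ tends to zero and satisfies $z(\rho)\ge\rho^{-1/\nu}/C$. Also $-z'(\rho)=\zeta\sqrt\xi$. If (1.9) failed for arbitrarily small $z$, definability would give $-z'(\rho)<\rho^{-N}$ for all large $\rho$. Then $z(\rho)=O(\rho^{1-N})$, which contradicts the lower bound.

Since $W$ is integrable, it tends to zero along a sequence of times tending to infinity. Along that sequence $q\to0$, so (1.8) forces $\min_is^i\to0$. Hence $R$ is unbounded above along the curve.

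For each large $R$, let $T(R)$ be the first time at which this value is reached, and put

$$c(R)=F(x(T(R))).$$

The function $T$ is increasing and left-continuous, and $c$ is non-increasing. For almost every $R$, the derivative $c'(R)$ exists, $T(R)$ is not a break point, and $\dot R>0$ at $T(R)$. The last property follows from Sard's theorem in one variable. Taking the derivative from the left, we obtain

$$-c'(R)=e^{2R}W/a,\qquad a>0,$$

where $W$ and $a$ are evaluated at $T(R)$.

*Step 2. The slope of $c$.* We claim that there is $\eta>0$ such that, for almost every large $R$ with $c'(R)\ge-1$,

$$|p|\le Ce^{-R},\qquad\delta R^{-N}\le|G|\le2,\qquad-c'(R)\ge a+6\eta|G|.\tag{1.10}$$

As $q$ is bounded, (1.7) gives $|q|\le CW^{1/2}$. Therefore $e^{2R}W\le a\le Ce^RW^{1/2}$, that is, $W\le Ce^{-2R}$. This proves the bound on $p$. It also gives $W\ge(1-o(1))|q|^2$ and, by (1.8), an index $j$ with $v^j\le-\delta$.

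Let $s^i$ be the smallest slack. It tends to zero as $R\to\infty$, and the tame function $\xi$ is increasing near zero. Hence $\xi(s^j)\ge\xi(s^i)$ for large $R$, and

$$-q^j\ge\delta\sqrt{\xi(s^i)}\ge|q^i|/C.\tag{1.11}$$

By (1.9), $|G|\ge y^i|q^j|\ge\delta R^{-N}$.

Next, $\theta^i\ge m^{-1/2}$ and $\theta^j>0$. If $q^i/|q|\le\frac12m^{-1/2}$, the unit vectors $q/|q|$ and $\theta$ differ by a fixed amount in the $i$-th component. Otherwise they do so in the $j$-th component, by (1.11). Thus $a\le(1-7\eta)|G|$ for a fixed $\eta>0$. Finally,

$$-c'\ge(1-o(1))|G|^2/a\ge(1-o(1))|G|,$$

which yields the remaining inequalities in (1.10).

*Step 3. Polynomial models.* Take a large $k$, and put $I=[k,2k]$, $\varepsilon=k^{-N}$. All constants below are independent of $k$.

Cover $X$ by $O(k^{1/4})$ cubes $Q$ of side $k^{-1/(4n)}$. On each cube let $\tilde F,\tilde g,\tilde h$ be the Taylor polynomials of degree $r-1$ at its centre. They differ from $F,g,h$ by $O(\varepsilon)$ in $C^1(Q)$. Write $\tilde p=\tilde F_x+\tilde g_xu+\tilde h_xv$.

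Let $b$ range over the integer powers of $2$ in $[\delta(2k)^{-N},2]$. There are $O(\ln k)$ such values, and $\varepsilon\le Cb$. Let $Z(Q,b)$ be the set of $(x,s,u,v)$ satisfying

$$x\in Q,\quad 0<s^i<\bar s,\quad|u|+|v|\le C_0,\quad|\tilde p|+|\tilde g(x)|+|\tilde h(x)+s|\le C_0\varepsilon,\quad|G|\le b.$$

Here $s$ is an independent variable. Choose the constant $C_0$ large. Then, whenever $R\in I$ satisfies (1.10), the point $(x,s,u,v)$ at time $T(R)$ belongs to some $Z(Q,b)$ with $|G|>b/2$.

The degree $r-1$ is fixed. All the sets $Z(Q,b)$ therefore belong to **one** definable family, whose parameters are $Q,b,\varepsilon$ and the Taylor coefficients. Since $\langle v,ds\rangle=-\langle q,dy\rangle=-a\,dR-\langle G,d\theta\rangle$, along any $C^1$ curve in $Z(Q,b)$ we have

$$d\tilde F+a\,dR=\langle\tilde p,dx\rangle-\langle u,d\tilde g\rangle-\langle v,d(\tilde h+s)\rangle-\langle G,d\theta\rangle.$$

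Along curves from a fixed definable family, each component of $x$, $\tilde g$, $\tilde h+s$ and $\theta$ has a bounded number of monotone pieces. Its variation is then at most a constant times its supremum norm. For such curves, integrating over the $C^1$ pieces, we obtain

$$\int|d\tilde F+a\,dR|\le C(\varepsilon+b)\le Cb.\tag{1.12}$$

*Step 4. Strips.* Map $Z(Q,b)$ to the plane by $(R,\tilde F)$, and split the image into a bounded number of cells. Discard the cells lying over a single value of $R$. Let $\Delta$ be a remaining cell, and write $l=(Q,b,\Delta)$.

For fixed $R$, choose definably a preimage of each point of the vertical section of $\Delta$. On the resulting curve $dR=0$, so (1.12) shows that the section has length at most $Cb$.

Now let $R$ vary. Among the preimages of the section over $R$, choose definably one at which $a$ is within $\eta b$ of its infimum. This is possible because $|a|\le b$. Denote the values of $\tilde F$ and $a$ at the chosen point by $c_l(R)$ and $a_l(R)$. By (1.12), $\int|c_l'+a_l|\,dR\le Cb$. Hence

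$$|c_l'+a_l|\le\eta b$$

outside a set $B_l$ of bounded length which consists of a bounded number of intervals and points. Extend $c_l$ by zero outside its interval of definition.

Let $B$ be the union of the sets $B_l$. For almost every $R\in I\setminus B$ with $c'(R)\ge-1$, the point at time $T(R)$ is mapped into a cell with some index $l$, and $|G|>b/2$. Then $|c-c_l|<C_1b$ for a constant $C_1$, and (1.10) gives

$$c'\le-a-3\eta b\le-a_l-2\eta b\le c_l'-\eta b.$$

Put $\beta_l=C_1b$. To cover the values of $R$ with $c'(R)<-1$, add one more function, identically zero, with width $1+\max_X|F|$.

Condition (ii) of Lemma 1 now holds with $J=O(k^{1/4}\ln k)$ and with $K$ independent of $k$. So does condition (i), because all the functions $c_l$ come from one definable family. The lemma gives $k\le Ck^{3/4}(\ln k)^3$, which is false for large $k$. $\square$

**Theorem 1.** *Let $\xi$ be tame and flat with exponent $\nu$. Let $X$ be compact, let the CQ hold, and let $F,g,h$ be of class $C^\infty$, or of class $C^r$ with $r$ as in (1.6). Then every trajectory of (1.2) from $X_0$ has a Kuhn–Tucker limit point. If the problem is convex, the trajectory converges to the solution set.*

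**Proof.** By (1.4), Lemma 2 applies. In the convex case the Kuhn–Tucker point is a solution. Since $F$ does not increase along the trajectory, $F(x(t))\to\min_XF$, and every limit point is a solution. $\square$

In [1] the constraints $x\ge0$ may also be treated separately, by writing $\dot x=-D(\xi(x))(F_x+g_xu+h_xv)$. Regard the coordinates $x^i$ as further slacks, with the components of $F_x+g_xu+h_xv$ as their multipliers. Then (1.4) holds with $p=0$, and the multipliers are bounded under the CQ [1, Lemma 2]. So Theorem 1 holds for that variant too.

The theorem does not assert convergence to a single point. For non-convex problems it does not assert that all limit points are Kuhn–Tucker points.

## 2 NECESSITY OF FLATNESS

We construct a trajectory that oscillates along a boundary arc. At each point of the arc some multiplier is negative, but the multipliers of both active constraints are positive on average. Smooth gradient trajectories with a continuum of limit points are classical [11], and [5] uses such an oscillation to separate instantaneous gradients from accumulated ones. Here the objective must also be convex, and the construction must work for every tame barrier function that is not flat.

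Convexity comes from an extension lemma of a known type (compare [12]).

**Lemma 3.** *Let $\Phi$ be of class $C^r$, $2\le r\le\infty$, near a compact set $\Gamma\subset\mathbb E^n$. Suppose that $\Phi_{xx}$ is positive definite on $\Gamma$ and that*

$$\Phi(x')-\Phi(x)-\langle\Phi_x(x),x'-x\rangle>0\qquad(x,x'\in\Gamma,\ x\ne x').\tag{2.1}$$

*Then some strongly convex $F\in C^r(\mathbb E^n)$ coincides with $\Phi$ near $\Gamma$.*

**Proof.** There are $\kappa>0$ and a compact neighbourhood $U$ of $\Gamma$ such that the left side of (2.1) is at least $\kappa|x'-x|^2$ on $U\times U$. For nearby pairs this follows from Taylor's formula, and for the others from compactness. Put $\Psi=\Phi-\kappa|x|^2$. The maximum of the affine functions tangent to $\Psi$ at the points of $U$ is a finite convex function $E$, and $E=\Psi$ on $U$.

Let $E_\delta$ be a mollification of $E$. Let $\chi$ be a smooth function equal to $1$ near $\Gamma$ and supported in the interior of $U$. Then $\chi\cdot(\Psi-E_\delta)\to0$ in $C^2$ as $\delta\to0$. For small $\delta$ we can take $F=E_\delta+\chi\cdot(\Psi-E_\delta)+\kappa|x|^2$. $\square$

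In $\mathbb E^4$ put $\varrho=(x^1)^2+(x^2)^2$, and let $X$ be defined by

$$h^1=\varrho-x^3\le0,\qquad h^2=\varrho^2-x^4\le0,\qquad h^3=x^3+x^4-3\le0.\tag{2.2}$$

The constraints are convex and $X$ is compact. Any two of the three gradients are independent. All three are independent when $\varrho\ne0$, which is the case whenever all three constraints are active. Thus the CQ holds.

**Theorem 2.** *Let $\xi$ be tame and $2\le r\le\infty$. Suppose that $\xi(z)\ge\exp(-z^{-\nu})$ near zero, for some $0<\nu<1/(2r+1)$ if $r$ is finite, and for every $\nu>0$ if $r=\infty$. Then, for the constraints (2.2), there are a strongly convex $F\in C^r(\mathbb E^4)$ and a trajectory of (1.2) from $X_0$ with $\lim F(x(t))>\min_XF$.*

**Proof.** *Step 1. Multipliers on an arc.* For $0\le\mu\le1$ put

$$\gamma(\mu)=(0,\mu,\mu^2,\mu^4),\qquad V^1(\mu)=6\mu^2-3\mu-\tfrac54,\qquad V^2(\mu)=1-2\mu.$$

On the arc $\Gamma=\gamma([0,1])$ we have $s^1=s^2=0$ and $s^3\ge1$. The vector $V=(V^1,V^2)$ has two properties:

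$$6V(0)+5V(1)=(\tfrac54,1)>0,\tag{2.3}$$

$$V^1(\mu)+\kappa V^2(\mu)\le-\tfrac14\qquad\text{for }\ 2\mu^2\le\kappa\le3\mu^2+2\mu+1.\tag{2.4}$$

To check (2.4) for $\mu\le\frac12$, note that $V^1\le-\frac54$ and $\kappa V^2\le1-\mu^2-6\mu^3\le1$. For $\mu\ge\frac12$ the left side is at most

$$V^1+2\mu^2V^2=-\tfrac14+(1-\mu)(4\mu^2-4\mu-1)\le-\tfrac14.$$

Define

$$\Phi^0(x)=V^1(x^2)s^1+V^2(x^2)s^2+L\big[(s^1)^2+(s^2)^2\big].$$

On $\Gamma$ we have $\Phi^0=0$ and $\Phi^0_x=-V^1h^1_x-V^2h^2_x$. For $x=\gamma(\mu)$, $x'=\gamma(\mu')$, the left side of (2.1) for $\Phi^0$ equals

$$-(\mu'-\mu)^2\big[V^1(\mu)+(3\mu^2+2\mu\mu'+\mu'^2)V^2(\mu)\big],$$

which is positive for $\mu\ne\mu'$ by (2.4).

A vector $w$ orthogonal to $h^1_x$ and $h^2_x$ is determined by $w^1,w^2$. On such vectors the Hessian of $\Phi^0$ at $\gamma(\mu)$ is

$$-2(V^1+2\mu^2V^2)(w^1)^2-2(V^1+6\mu^2V^2)(w^2)^2,$$

which is positive definite by (2.4). The term with $L$ contributes $2L\big(\langle h^1_x,w\rangle^2+\langle h^2_x,w\rangle^2\big)$ to the full Hessian. We fix $L$ so large that $\Phi^0_{xx}$ is positive definite on $\Gamma$.

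*Step 2. The curve.* Put $\mu(\tau)=\sin^2\pi\tau$. By (2.3) there is a smooth positive function $\rho$ of period $1$ with $\int_0^1\rho\,V(\mu)\,d\tau>0$ componentwise. Put

$$\lambda^i(\tau)=\int_0^\infty e^{-\varepsilon\vartheta}\rho(\tau-\vartheta)V^i(\mu(\tau-\vartheta))\,d\vartheta,\qquad i=1,2.$$

These functions are smooth and periodic. As $\varepsilon\to0$, the product $\varepsilon\lambda^i$ tends uniformly to the mean of $\rho V^i(\mu)$. Fix $\varepsilon>0$ for which both $\lambda^i$ are positive. Introduce the time $t$ by $dt/d\tau=e^{\varepsilon\tau}\rho(\tau)$. Then $d(e^{\varepsilon\tau}\lambda^i)/dt=V^i(\mu)$.

Let $\sigma$ be the function inverse to $\ell(z)=\int_z^1\xi^{-1}$. For large $\tau$ define $\bar x(\tau)\in X_0$ by

$$x^1=1/\tau,\qquad x^2=\mu(\tau),\qquad s^i=\sigma(e^{\varepsilon\tau}\lambda^i(\tau)),\quad i=1,2.$$

Its limit set is $\Gamma$. With $v=(V^1(\mu),V^2(\mu),-\dot s^3/\xi(s^3))$ we have $\dot s=-D(\xi(s))v$. Hence the curve solves (1.2), (1.3) for any objective satisfying

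$$F_x(\bar x)=-\dot{\bar x}-h_x(\bar x)v.\tag{2.5}$$

Let $P(\tau)$ be the right side of (2.5) minus $\Phi^0_x(\bar x)$. With $e_2$ the second unit vector,

$$P=-\dot{\bar x}-v^3h^3_x-\sum_{i=1}^2s^i\big[(V^i)'(\mu)\,e_2-2Lh^i_x\big].$$

We estimate $P$. The hypothesis gives $\ell(z)\le C+\exp(z^{-\nu})$, so the function $S(\tau)=\sigma(e^\tau)$ is $O(\tau^{-1/\nu})$. Each derivative $S^{(j+1)}$ is eventually monotone, by tameness. Its value at $\tau$ therefore lies between the increments of $S^{(j)}$ over $[\tau-1,\tau]$ and over $[\tau,\tau+1]$. By induction, every derivative of $S$ is $O(\tau^{-1/\nu})$.

The same bound holds for $s^i=S(\varepsilon\tau+\ln\lambda^i)$, $i=1,2$, and their derivatives. Thus $\bar x$ has bounded $\tau$-derivatives of all orders, while $\dot{\bar x}$ and $v^3$ decay exponentially with all their derivatives. It follows that $P$ and all its derivatives are $O(\tau^{-1/\nu})$.

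*Step 3. The objective.* Put $A(\tau)=-\int_\tau^\infty\langle P,\bar x'\rangle\,d\tau$. Define $f(x)=0$ for $x^1\le0$, and for small $x^1>0$ define

$$f(x)=A(\tau)+\langle P(\tau),x-\bar x(\tau)\rangle,\qquad\tau=1/x^1.$$

The choice of $A$ gives $f_x(\bar x(\tau))=P(\tau)$. On bounded sets the derivatives of $f$ of order $j$ are $O(\tau^{2j+1-1/\nu})$. Hence $f$ is of class $C^r$ near $\Gamma$, and it vanishes on $\Gamma$ with its first two derivatives. This includes the case $r=\infty$, since the construction does not depend on $\nu$.

Lemma 3, applied to $\Phi^0+f$, gives a strongly convex $F$ satisfying (2.5) for all large $\tau$. A tail of the curve is therefore a trajectory, and $F\to0$ along it. The midpoint of $\gamma(0)$ and $\gamma(1)$ belongs to $X$, and $F<0$ there by strict convexity. $\square$

The two theorems combine to give the criterion.

**Theorem 3.** *For a tame barrier function $\xi$, and for problems (1.1) with $C^\infty$ data, compact $X$ and the CQ, the following statements are equivalent.*

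*(a) The function $\xi$ is flat.*

*(b) In every problem, every trajectory of (1.2) from $X_0$ has a Kuhn–Tucker limit point.*

*(c) In every convex problem, every such trajectory converges to the solution set.*

*(d) Statement (c) holds for strongly convex objectives on the single set (2.2).*

**Proof.** Theorem 1 and its proof give (a) $\Rightarrow$ (b) $\Rightarrow$ (c), and (d) is a special case of (c). For each $\nu$ the definable function $\xi(z)-\exp(-z^{-\nu})$ has constant sign near zero. If (a) fails, this sign is positive for every $\nu$. Theorem 2 with $r=\infty$ then contradicts (d). $\square$

The dependence of (1.6) on $\nu$ has the right order. For $n=4$ and $\xi(z)=\exp(-z^{-\nu})$, any smoothness $r>16/\nu+17$ suffices, whereas no smoothness $2\le r<(1/\nu-1)/2$ does.

## 3 THE DISCRETE METHOD

Let $g$ be affine; the inequalities may be non-linear. A subscript $k$ denotes values at $x_k$, with multipliers found from (1.3). Consider the explicit scheme

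$$x_{k+1}=x_k-\alpha_kp_k,\qquad\alpha_k=\alpha\min\Big\{1,\ \frac{\min_i\xi(s^i_k)}{|p_k|}\Big\},\qquad x_0\in X_0,\tag{3.1}$$

where $\alpha_k=\alpha$ if $p_k=0$.

**Theorem 4.** *Let the conditions of Theorem 1 hold, let $g$ be affine, and let $\alpha>0$ be sufficiently small. Then $x_k\in X_0$, $F(x_{k+1})\le F(x_k)$, and the sequence has a Kuhn–Tucker limit point. If the problem is convex, the sequence converges to the solution set.*

**Proof.** Join $x_k$ to $x_{k+1}$ by a segment traversed with velocity $-p_k$. Put $\xi^i_k=\xi(s^i_k)$ and $W_k=|p_k|^2+|q_k|^2$. The quantities $W_k$ are bounded, and the constants below do not depend on $k$ or on $\alpha\le1$.

On the segment, $g=0$ and

$$\dot s^i=-\xi^i_k(v^i_k+w^i),\qquad|w^i|\le C\alpha_k|p_k|^2/\xi^i_k.$$

Since $\alpha_k|p_k|\le\min\{|p_k|,\xi^i_k\}$, we have

$$|w^i|\le C|p_k|,\qquad(\xi^i_k)^{1/2}|w^i|\le C|p_k|^{3/2}.$$

In particular, $|s^i-s^i_k|\le C\alpha\xi^i_k(|v^i_k|+|p_k|)$. Flatness gives $\xi^i_k\le Cs^i_k$, so the segment lies in $X_0$ for small $\alpha$.

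The derivative of $\sqrt\xi$ has a limit at zero by tameness, and this limit is zero by flatness. Hence $\sqrt\xi$ is Lipschitz on bounded intervals, and

$$\big|(\xi(s^i)/\xi^i_k)^{1/2}-1\big|\le C\alpha W_k^{1/2}\le\tfrac12$$

for small $\alpha$. On the segment define $u(t)=u_k$ and $v^i(t)=-\dot s^i/\xi(s^i)$. The estimates above give

$$|v(t)-v_k|\le CW_k^{1/2},\qquad|p(t)|\le CW_k^{1/2},\qquad|q(t)|\le|q_k|+CW_k^{3/4}.$$

For small $\alpha$ we also have

$$W(t)\ge W_k-C\alpha|p_k|^2\ge\tfrac12|p_k|^2+|q_k|^2.$$

Thus (1.7) holds.

If $\sum\alpha_k$ were finite, the boundedness of $v(t)$ would keep all slacks away from zero. Then $\alpha_k$ would be bounded below, a contradiction. So the polygonal curve is defined for all $t\ge0$, and Lemma 2 applies. The point $x(t_j)$ is within $CW(t_j)^{1/2}$ of the preceding iterate, so its limit points are limit points of the sequence. The convex case follows as in Theorem 1. $\square$

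## 4 RATE OF CONVERGENCE AND COUPLED BARRIERS

Flatness has a price. With $\ell(z)=\int_z^1\xi^{-1}$ as above, (1.4) gives $\ell(s^i(t))\le C(1+t)$. For a flat barrier, $\ln\ell(z)\ge z^{-\nu}/C$ near zero, and so

$$s^i(t)\ge(\ln t)^{-1/\nu}/C$$

for large $t$. In a convex problem with an optimal multiplier $v_*^i>0$ we have $F-\min_XF\ge v^i_*s^i$ on $X$. By Theorem 3, every tame barrier function therefore either fails on some smooth convex problem, or converges at best logarithmically in $t$ on each convex problem with a positive multiplier.

This alternative disappears if each barrier may depend on all the slacks. Assume that there are no equalities, and in (1.3) replace $\xi(s^i)$ by

$$\xi^i=\lambda\,(s^i)^2,\qquad\lambda=\sum_{j=1}^m1/s^j.\tag{4.1}$$

The linear system keeps its size and still uses first derivatives only. Up to the factor $\lambda$, the resulting metric is the Hessian of the logarithmic barrier with each $h^i_{xx}$ replaced by the identity. The function $E$ below imitates the Bregman distance used in [2].

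Call a solution *non-degenerate* if its active multipliers are positive and the Hessian of the Lagrangian is positive definite on the tangent space of the active constraints.

**Theorem 5.** *Let there be no equalities, let $F,h\in C^2$, let $X$ be compact and let the CQ hold. Every trajectory of (1.2), (1.3), (4.1) from $X_0$ remains in $X_0$ for all $t\ge0$ and has a Kuhn–Tucker limit point. If the problem is convex, the trajectory converges to the solution set. If, in addition, a solution is non-degenerate, then $F(x(t))-\min_XF$ decreases exponentially.*

**Proof.** The relations (1.4) remain valid. Since $|p|^2\le-\dot F=\langle F_x,p\rangle$, the vector $p$ is bounded.

By the CQ and a partition of unity, there is a smooth vector field $d$ such that $a^i=s^i-\langle h^i_x,d\rangle>0$ on $X$ for all $i$. Put $E=\sum_ia^i/s^i$. The ratio $E/\lambda$ lies between two positive constants. We have

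$$\frac d{dt}\frac1{s^i}=\lambda v^i,\qquad|\dot a^i|\le C|p|,\qquad|s^iv^i|=\frac{|\dot s^i|}{\lambda s^i}\le C|p|.$$

Moreover, $\sum_ia^iv^i=\sum_is^iv^i+\langle F_x-p,d\rangle$. Hence

$$\dot E\le\lambda\big(\langle F_x,d\rangle+C|p|\big).\tag{4.2}$$

In particular $\dot E\le CE$, so no slack vanishes in finite time.

Suppose that the limit set $\Omega$ contains no Kuhn–Tucker point. By Gordan's theorem and the CQ, at each point of $\Omega$ there is an arbitrarily short vector that has negative scalar products with $F_x$ and with all the active $h^i_x$. We can therefore choose $d$ so that also $\langle F_x,d\rangle<0$ on $\Omega$. Then (4.2) gives

$$\frac d{dt}\ln E\le-\delta+C|p|$$

for some $\delta>0$ and all large $t$. Since $\int_0^\infty|p|^2dt<\infty$, we have $\int_0^T|p|\,dt=O(\sqrt T)$, and so $E\to0$. This is impossible, because $\lambda$ is bounded away from zero. Thus a Kuhn–Tucker limit point exists, and the convex case follows as before.

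A non-degenerate solution $x_*$ of a convex problem is unique, so $x(t)\to x_*$. The equations (1.3) are the normal equations of a least-squares problem, and $\xi^i\ge s^i$. Therefore

$$-\dot F=\min_w\Big(|F_x+h_xw|^2+\sum_i\xi^i(w^i)^2\Big)\ge\hat W,$$

where $\hat W$ is the same minimum with $s^i$ in place of $\xi^i$. Its minimizer $\hat v(x)$ is continuous and equals the optimal multiplier at $x_*$.

Take local coordinates $(y,s_A)$ centred at $x_*$, where $s_A$ consists of the active slacks. The active components of $\hat v$ are bounded away from zero, so $|s_A|\le C\hat W$. The inactive components of $\hat v$, and the vector $F_x+h_x\hat v$, are $O(\hat W^{1/2})$. Hence $|F_y|^2\le C\hat W$. Non-degeneracy gives $|y|\le C(|F_y|+|s_A|)$. Consequently, near $x_*$,

$$F-F(x_*)\le C(|y|^2+|s_A|)\le C\hat W\le-C\dot F,$$

and the exponential estimate follows. $\square$
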